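# CONTINGENT SELF-PREDICTION PAYS FOR CHAOS AT THE ENTROPY RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Contingent self-prediction protects a world model from deterministic distractors by regularizing only what an older context could not foresee. We ask which deterministic distractors this removes, and how much of the state the others take. Both answers are given by the distractor's Kolmogorov–Sinai entropy $\eta$. Under Gaussian observation noise, the contingent operator annihilates the distractor if and only if $\eta=0$. As the noise vanishes, the contingent information at lag $\Delta$ tends to $\Delta\eta$, although it is zero without noise. For smooth chaotic distractors, long lags and small noise, residual whitening then makes every optimal state task-blind. Requiring the residual to be Gaussian *given the context* limits the damage, and we compute the limit. For chaos obeying Pesin's formula and a Gaussian signal, every asymptotically optimal $K$-dimensional state gives the signal a share $e^{-2\Delta\eta/K}+o(1)$ of its variance budget.

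## 1 INTRODUCTION

Self-predictive world models can fill their state with features that are easy to forecast and useless for the task (Sobal et al., 2022). Anonymous (2027) showed that a deterministic distractor can do this under any constraint on the law of the embedding. Their remedy, *contingent self-prediction* (CSP), subtracts what a context $\Delta$ steps old already predicts and constrains the residual. A clock or a fixed texture then contributes nothing to the constraint.

Their distractor is a deterministic state seen through i.i.d. noise, and their theorems also assume that the past identifies this state. The assumption matters. A chaotic map keeps lifting digits of its state from below the noise floor. Each digit is unforeseeable until it surfaces and easy to predict afterwards, which is the timing that CSP rewards.

We therefore ask: **how much of a contingent state can a deterministic distractor take?** Our contributions are:

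- **An entropy formula.** For every invertible measure-preserving system of finite entropy, the information that the recent past adds about the future tends to $\Delta\eta$ as the noise vanishes (Theorem 1).
- **Collapse despite the context.** Smooth positive-entropy distractors make CSP task-blind at every embedding dimension, even with exact conditioning on the entire raw context (Theorem 2).
- **A repair and its exact limit.** Conditional Gaussianity bounds what any deterministic distractor can take, at every noise level. For physical chaos the bound is asymptotically attained, and the signal's share is $e^{-2\Delta\eta/K}$ (Theorem 3).

## 2 WHICH DETERMINISTIC DISTRACTORS ARE PREDETERMINED?

Observations $o_t=(y_t,s_t)$, $t\in\mathbb Z$, have two independent parts.

- **Distractor.** Let $g$ be a Borel bijection of a compact set $X\subset\mathbb R^d$ preserving a probability $\mu$, with Kolmogorov–Sinai entropy $\eta<\infty$ in nats. With $\theta_0\sim\mu$ and independent standard Gaussian vectors $\xi_t$,
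$$\theta_{t+1}=g(\theta_t),\qquad y_t=\theta_t+\varepsilon\xi_t,\qquad \varepsilon>0 .$$
- **Signal.** The process $(s_t)$ is stationary and takes values in a Euclidean space. For some $\rho\in(0,1)$, every centered $f$ satisfies $\|\mathbb E[f(s_1)\mid s_{\le0}]\|\le\rho\|f\|$, where $\|\cdot\|$ is the $L^2$ norm. Independent i.i.d. clutter can be included in $s_t$ without changing $\rho$.

As in CSP, the history $h=o_{\le0}$ splits into a context $c=o_{\le-\Delta}$ and a recent past $r=o_{-\Delta+1:0}$, with $\Delta\ge1$. The future is $\tau=o_{>0}$, and the contingent operator is
$$T^\Delta f=\mathbb E[f(\tau)\mid h]-\mathbb E[f(\tau)\mid c].$$

**Entropy decides.** For the distractor alone, $T^\Delta=0$ exactly when $\eta=0$. Quantitatively (Theorem 1),
$$\lim_{\varepsilon\downarrow0} I(r;\tau\mid c)=\Delta\eta. \tag{1}$$
At $\varepsilon=0$ the context determines the whole orbit and this information is zero. The noiseless model is therefore a poor guide to an accurate sensor.

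**One frame suffices.** Equation 1 concerns the whole future, but an encoder sees a single frame. We bridge this gap under two hypotheses.

- **(C)** $X$ is a closed smooth submanifold, $g$ is a $C^1$ diffeomorphism, $\mu$ is ergodic, and $\eta>0$.
- **(C+)** In addition, $\eta$ equals the sum of the positive Lyapunov exponents, counted with multiplicity.

The equality in (C+) is Pesin's formula. It holds for $C^2$ diffeomorphisms when $\mu$ is a smooth volume (Pesin, 1977) or an SRB measure (Ledrappier & Strelcyn, 1982).

Under (C), a coarse quantization of $y_1$ has entropy at least $\Delta\eta-o(\Delta)$ given the context, yet is almost determined by $y_0$ (Lemma 2). The reason is that two orbits which are close at both ends of a window cannot separate much in between. Almost everything that surfaced during the window is thus still visible in its last frame.

## 3 WHAT THE CONTINGENT STATE ENCODES

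An *encoder* is a square-integrable $\mathbf\Psi=\mathbf\Psi(o_1)\in\mathbb R^K$. Its residual and prediction errors are
$$\mathbf\Psi^\Delta=\mathbf\Psi-\mathbb E[\mathbf\Psi\mid c],\qquad \mathcal E_c(\mathbf\Psi)=\|\mathbf\Psi^\Delta\|^2,\qquad \mathcal E_h(\mathbf\Psi)=\|\mathbf\Psi-\mathbb E[\mathbf\Psi\mid h]\|^2 .$$
Split it as $\mathbf\Psi^y=\mathbb E[\mathbf\Psi\mid y_1]$ and $\mathbf\Psi^s=\mathbf\Psi-\mathbf\Psi^y$. The *signal share* is
$$S(\mathbf\Psi)=\|\mathbf\Psi^s\|^2/K .$$
It counts all variance that involves the signal, including interactions with the distractor. If $S=0$, the encoder is a function of $y_1$ alone and is *task-blind*.

### 3.1 Constraining the Pooled Residual

CSP minimizes $\mathcal E_h$ subject to $\operatorname{Cov}(\mathbf\Psi^\Delta)=\mathbf I_K$. Under (C), at small noise, the distractor supplies any prescribed number of features whose contingent canonical correlations are $1-e^{-\Omega(\Delta)}$. The flat block of the spectrum returns, and every optimum is task-blind (Theorem 2(i)).

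Matching the full law of the residual does not help. Under (C+), a task-blind encoder approximates any centered target law of finite variance at vanishing loss (Theorem 2(ii)). This covers SIGReg (Balestriero & LeCun, 2025), the regularizer used to implement CSP.

### 3.2 Constraining the Residual in Each Context

A law pooled over contexts can borrow variety from the contexts themselves. To prevent this, we ask for the standard Gaussian law $\gamma_K$ in each context separately. With $W_2$ the Wasserstein distance and $\lambda>2$ fixed, let
$$\mathcal L(\mathbf\Psi)=\frac{\mathcal E_h(\mathbf\Psi)}K+\lambda\,\mathcal W(\mathbf\Psi),\qquad 
\mathcal W(\mathbf\Psi)^2=\frac1K\,\mathbb E\,W_2^2\big(\operatorname{law}(\mathbf\Psi^\Delta\mid c),\gamma_K\big). \tag{2}$$

The recent distractor frames now have at most $\Delta\eta$ nats with which to predict a Gaussian vector. The fraction of its variance that they leave unexplained is at least
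$$D=e^{-2\Delta\eta/K}. \tag{3}$$
Consequently every encoder satisfies $\rho^2S\ge D-\mathcal L$ (Theorem 3(i)). A loss below $D$ certifies that the state involves the signal.

A chaotic distractor uses this whole allowance. Assign a random Gaussian codeword to each quantization cell and set
$$\mathbf\Psi=\sqrt{1-D}\;\text{codeword}(y_1)+\sqrt D\;s_1 .$$
Given the context, about $e^{\Delta\eta}$ codewords remain possible, which is just enough to make the sum look Gaussian. Given the last frame, the codeword is known with high probability. For a Gaussian signal this encoder is asymptotically optimal, and all asymptotically optimal encoders have $S=D+o(1)$ (Theorem 3(ii)).

## 4 A WORKED EXAMPLE

### 4.1 Setup

The effect appears at moderate parameters and with smooth features. Take $K=192$ and $\Delta=5$, the embedding dimension and planning horizon of Anonymous (2027). The distractor is one point moving on the unit torus under Arnold's cat map, so $\eta\approx0.962$. It is observed with noise $0<\varepsilon\le10^{-3}$. The signal has 192 independent Gaussian autoregressive coordinates with correlation $\rho=0.96$.

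### 4.2 Results

**Residual whitening.** Every optimum has $S=0$ (Proposition 1). Sines and cosines of the point's position already beat every feature that depends only on the signal.

**Conditional Gaussianity.** Here $D>0.951$. The encoder $s_1/\sqrt{1-\rho^{12}}$ has $\mathcal W=0$ and $\mathcal L=(1-\rho^2)/(1-\rho^{12})<0.203$. By Theorem 3(i), every encoder that does at least as well has $S>0.81$.

### 4.3 Discussion

Equation 3 relates width to lag. In the regime of Theorem 3(ii), keeping a share $p$ for the signal takes about $2\Delta\eta/\log(1/p)$ dimensions. CSP bounds its planning horizon by $\Delta$, so the required width grows linearly with the horizon.

**Limitations.** These are statements about population optima with the Bayes predictor, and they do not show that training finds those optima. The exact share requires (C+) and noise that is small relative to the lag. It controls variance and linear probes, while a nonlinear probe may recover more. Finally, we keep the assumption $\rho<1$ of the original analysis, which excludes a signal that is exactly predictable from actions.

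## 5 RELATED WORK

**What self-prediction selects.** Klindt et al. (2026) prove linear identifiability for the Gaussian signal used in Theorem 3, with no distractor. Failures at global optima are known for regularizers of the embedding's marginal law (Anonymous, 2027; Chen, 2026; Xu, 2026; Zhang et al., 2026). Chen (2026) also computes, in a four-state model, when subtracting a noisy cue changes the selected factor. Our distractors survive exact conditioning on the infinite raw context, and we determine how much of the state they take. The splitting in Lemma 3(i) adapts the sector decomposition of Anonymous (2027).

**Entropy, filtering and coding.** Theorem 1(i) is essentially classical. Zero-entropy signals can be filtered without error (Pinsker & Prelov, 1998; see also Furstenberg, 1967), whereas hyperbolic orbits cannot be recovered from Gaussian noise (Lalley, 1999). For $\Delta=1$, the quantity in equation 1 is the predictive information rate of Abdallah & Plumbley (2009). James et al. (2014) study it for symbolic codings of chaos, where it is only one part of $\eta$. The other part is the erasure entropy of Verdú & Weissman (2008). Equation 1 shows that the analogous remainder vanishes under accurate real-valued observation. Our cell count is that of Ruelle (1978). Our encoder uses superposition coding (Cover, 1972) and the standard soft-covering argument (Wyner, 1975; Hou & Kramer, 2013).

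## 6 CONCLUSION

Under observation noise, an old context removes a deterministic distractor exactly when its entropy is zero. Smooth chaos can take the entire state under residual whitening. Conditional Gaussianity turns this collapse into a bounded cost, given by Shannon's distortion–rate function evaluated at the entropy produced since the context ended.

## A THEORETICAL RESULTS

We write $\theta$ for the orbit, which any single $\theta_t$ determines. Constants $C$ depend only on $(X,g,\mu)$. Besides elementary information theory, we use three published results.

- **Oseledets (1968).** Under (C), for $\mu$-a.e. $u$ there is a splitting $T_uX=\bigoplus_iE_i$ with exponents $\chi_i$ such that $|Dg^t(u)w|=e^{o(t)}\sum_ie^{\chi_it}|w_i|$ as $t\to\infty$, uniformly in $w=\sum_iw_i\ne0$. The singular values of $Dg^t(u)$ have these exponential rates, with multiplicity.
- **Shannon's bound** (Cover & Thomas, 2006). If $G\sim\gamma_K$ and $\hat G$ is a function of $W$, then $\|G-\hat G\|^2\ge Ke^{-2I(G;W)/K}$.
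- **Talagrand (1996).** For every law $\nu$ on $\mathbb R^K$, $W_2^2(\nu,\gamma_K)\le2\,\mathrm{KL}(\nu\,\|\,\gamma_K)$.

We also use the following facts about the noise. Let $A$ be a finite set of times, and let $(\theta,W)$ be independent of $\xi_A$. Then
$$I(y_A;\theta\mid W)=I(y_A;\theta)-I(y_A;W),$$
so enlarging such a $W$ can only decrease the left side. Comparing with a Gaussian centered at any function $a(W)$ gives
$$I(y_A;\theta\mid W)\le\|\theta_A-a(W)\|^2/(2\varepsilon^2). \tag{4}$$

### Lemma 1: Information arrives at the entropy rate

Let $\iota_\varepsilon(g)=I(y_1;\theta\mid y_{\le0})$. Then $\iota_\varepsilon=\lim_NN^{-1}I(y_{1:N};\theta)$, and
$$\iota_\varepsilon\le\eta,\qquad \lim_{\varepsilon\downarrow0}\iota_\varepsilon=\eta,\qquad \iota_{\varepsilon/\sqrt2}\le2\iota_\varepsilon .$$

*Proof.* The terms $I(y_1;\theta\mid y_{-k:0})$ decrease to $\iota_\varepsilon$, so the chain rule gives the first formula.

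Let $p_t$ be the cell of $\theta_t$ in a finite Borel partition. If the cells have diameter at most $\delta$, equation 4 gives
$$I(y_{1:N};\theta)\le H(p_{1:N})+N\delta^2/(2\varepsilon^2).$$
Divide by $N$, let $N\to\infty$, and then let $\delta\to0$ to obtain $\iota_\varepsilon\le\eta$.

For any finite partition, $I(y_{1:N};\theta)\ge H(p_{1:N})-NH(p_0\mid y_0)$. Approximating the cells from inside by compact sets shows that $p_0$ can be guessed from $y_0$ with error tending to zero as $\varepsilon\to0$. By Fano's inequality, $H(p_0\mid y_0)\to0$. Taking the supremum over partitions gives $\liminf\iota_\varepsilon\ge\eta$.

Finally, two conditionally independent copies of $y_{1:N}$ carry at most twice the information of one, and their average has noise level $\varepsilon/\sqrt2$. □

### Theorem 1: Contingent information is entropy

Consider the distractor alone.

(i) For any $\varepsilon>0$ and $\Delta\ge1$, the following are equivalent: $\eta=0$; $\theta$ is a function of $h$; $T^\Delta=0$.

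(ii) $\iota_\varepsilon(g^{\Delta+1})-\iota_\varepsilon(g)\le I(r;\tau\mid c)\le\Delta\,\iota_\varepsilon(g)$. Hence $I(r;\tau\mid c)\to\Delta\eta$ as $\varepsilon\downarrow0$.

*Proof.* (i) If $\eta=0$, then $\iota_\varepsilon=0$, so $\theta_1=\mathbb E[y_1\mid\theta,h]=\mathbb E[y_1\mid h]$.

If $\theta$ is a function of $h$, then by stationarity it is a function of $c$. So $\mathbb E[f\mid h]=\mathbb E[f\mid\theta]$ is a function of $c$, and $T^\Delta=0$.

If $T^\Delta=0$, then $y_0$ and $y_1$ are independent given $c$. Divide their conditional characteristic function by that of the noise, which never vanishes. This shows that $\theta_0$ and $\theta_1$ are independent given $c$. Each determines the other, so both are functions of $c$, and $\iota_\varepsilon=0$. By Lemma 1, $\iota$ then vanishes at all noise levels $2^{-k/2}\varepsilon$, and $\eta=0$.

(ii) Since $r$ and $\tau$ are independent given $(\theta,c)$,
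$$I(r;\tau\mid c)=I(r;\theta\mid c)-I(r;\theta\mid c,\tau)=\Delta\iota_\varepsilon(g)-I(r;\theta\mid c,\tau).$$
Put $n=\Delta+1$. Reveal $y_{1:Nn}$ by first revealing $y_n,y_{2n},\dots,y_{Nn}$ and then the $N$ remaining blocks of length $\Delta$. Each block adds at least as much information about $\theta$ as it would given all frames outside it, which is $I(r;\theta\mid c,\tau)$. The subsampled frames are noisy observations of $g^n$. Dividing by $N$ and letting $N\to\infty$ gives
$$n\,\iota_\varepsilon(g)\ge\iota_\varepsilon(g^n)+I(r;\theta\mid c,\tau).$$
This proves both bounds. The limit follows from Lemma 1, since $g^n$ has entropy $n\eta$. □

### Lemma 2: One frame carries the entropy of the window

Assume (C). Tile $\mathbb R^d$ by a grid of cubes of side $\varepsilon$, let $q$ be the cube containing $\theta_{-\Delta}$, and put $\hat c=(c,q)$. There are $\varepsilon_\Delta>0$ with the following property. For $\varepsilon\le\varepsilon_\Delta$ and any integer $M\ge1$, there is a grid $Q$ of side $M\varepsilon$ whose cell $J=Q(\theta_1)$ satisfies:

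(i) $\Pr(Q(y_1)\ne J)\le C/M$, and $J$ can be guessed from $y_0$ with error at most $C/M$.

(ii) $H(J\mid\hat c)\ge\Delta\eta-d\log M-o(\Delta)$, and given $\hat c$ the cell $J$ has at most $e^{C\Delta}$ possible values.

(iii) Under (C+) and with $M=\Delta$, the surprisal $\jmath=-\log\Pr(J\mid\hat c)$ satisfies $\mathbb E|\jmath-\Delta\eta|=o(\Delta)$.

The $o(\Delta)$ terms are uniform in $\varepsilon\le\varepsilon_\Delta$ and $M$.

*Proof.* Put $n=\Delta+1$ and $x=\theta_{-\Delta}$. Let $q'$ be the $\varepsilon$-cube containing $\theta_1=g^nx$.

*Step 1 (the endpoints control the orbit).* Define
$$\kappa_n(u)=\max_{0\le t\le n}\ \sup_{0\ne w\in T_uX}\frac{|Dg^t(u)w|}{|w|+|Dg^n(u)w|}\in[\tfrac12,e^{Cn}].$$
For every real $\chi$ and $0\le t\le n$ we have $e^{\chi t}\le1+e^{\chi n}$. Oseledets' theorem therefore gives $n^{-1}\log\kappa_n\to0$ a.e., and bounded convergence gives $\mathbb E\log\kappa_n(x)=o(n)$.

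Fix $n$. For $v=\exp_uw$ and $0\le t\le n$, compactness and $C^1$ regularity give
$$g^tv-g^tu=Dg^t(u)w+o(|w|)\quad\text{as }w\to0,\text{ uniformly in }u. \tag{5}$$
Hence all sufficiently close $u,v\in X$ satisfy
$$|g^tv-g^tu|\le2\kappa_n(u)\big(|v-u|+|g^nv-g^nu|\big). \tag{6}$$

*Step 2 (entropy of the last cube).* Fix a value of $(q,q')$ and any starting point $u$ compatible with it. Consider the segments $(g^tv)_{t=1}^n\in\mathbb R^{dn}$ of all compatible $v$. For small $\varepsilon$, equation 6 puts them within $4\kappa_n(u)\sqrt{dn}\,\varepsilon$ of the segment of $u$. Equation 5 puts them within $\varepsilon/2$ of an affine space of dimension at most $d$. They can therefore be covered by $(Cn\kappa_n(u))^d$ balls of radius $\varepsilon$.

Choose a smallest cover, and let $U$ index the first ball containing the segment of $x$. The count holds for every compatible $u$, so
$$H(U\mid q,q')\le d\,\mathbb E\log(Cn\kappa_n(x))=o(n).$$
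Applying equation 4 with the center of that ball,
$$n\iota_\varepsilon=I(y_{-\Delta+1:1};\theta\mid c)\le H(q,q',U\mid c)+\tfrac12\le H(q\mid c)+H(q'\mid\hat c)+o(n).$$
The index of $q$ differs from that of the cube containing $y_{-\Delta}$ by an integer vector with bounded second moment. Thus $H(q\mid c)\le C$. By Lemma 1, we may shrink $\varepsilon_\Delta$ so that $n\iota_\varepsilon\ge n\eta-1$. Then
$$H(q'\mid\hat c)\ge n\eta-o(n). \tag{7}$$

*Step 3 (counting cubes).* Let $N(q)$ be the number of $\varepsilon$-cubes meeting $g^n(q\cap X)$, and let $\sigma_i$ be the singular values of $Dg^n(x)$. By equation 5, for small $\varepsilon$ this image lies within $\varepsilon$ of an ellipsoid with semiaxes $2\sqrt d\,\varepsilon\sigma_i$. Therefore
$$N(q)\le C\prod_i\max(1,\sigma_i)\le e^{Cn}.$$
Under (C+), Oseledets' theorem and bounded convergence give $\mathbb E(\log N(q)-n\eta)^+=o(n)$.

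*Step 4 (coarsening).* Group the cubes into blocks of side $M\varepsilon$, with an offset uniform in $\{0,\dots,M-1\}^d$. Two points $a,b$ fall in different blocks with probability at most $\sum_i(1+|a_i-b_i|/\varepsilon)/M$.

Let $\bar y_0$ be a nearest point of $X$ to $y_0$. Since $g$ is Lipschitz, both $y_1$ and $g(\bar y_0)$ are at expected distance at most $C\varepsilon$ from $\theta_1$. Some offset therefore satisfies (i). The cell $J$ is a function of $q'$ with at most $M^d$ preimages per value, so equation 7 and Step 3 give (ii).

Given $\hat c$, the cell $J$ has at most $N(q)$ values, so $\Pr(\jmath>\log N(q)+t)\le e^{-t}$. With Step 3 this gives $\mathbb E(\jmath-n\eta)^+=o(n)$ under (C+). For $M=\Delta$, part (ii) gives $\mathbb E\jmath\ge n\eta-o(n)$. These two bounds prove (iii). □

### Lemma 3: Cheap distractor features displace the signal

(i) For every encoder, the residual covariances of $\mathbf\Psi^y$ and $\mathbf\Psi^s$ sum to that of $\mathbf\Psi$, and
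$$\mathcal E_h(\mathbf\Psi)\ge\mathcal E_h(\mathbf\Psi^y)+(1-\rho^2)KS(\mathbf\Psi). \tag{8}$$

(ii) Suppose that on some $K$-dimensional space $V$ of functions of $y_1$, the form $\mathcal E_c$ is positive definite and $\mathcal E_h\le\ell\,\mathcal E_c$, where $\ell<1-\rho^2$. Among encoders with $\operatorname{Cov}(\mathbf\Psi^\Delta)=\mathbf I_K$, any whose loss $\mathcal E_h$ is within $\delta$ of the infimum satisfies
$$KS(\mathbf\Psi)\le\delta/(1-\rho^2-\ell).$$

*Proof.* (i) By independence, conditioning on $h$ or on $c$ is the tensor product of the corresponding operators for $y$ and for $s$. Each coordinate of $\mathbf\Psi^s$ lies in $L^2(y_1)\otimes L^2_0(s_1)$. So $\mathbf\Psi^s$ and its conditional expectations are orthogonal to all functions of the $y$-process, and $\|\mathbb E[\mathbf\Psi^s\mid h]\|\le\rho\|\mathbf\Psi^s\|$. Both claims follow.

(ii) Work in the span of $V$ and the coordinates of $\mathbf\Psi^y$, modulo the null space of $\mathcal E_c$. The form $\mathcal E_h\le\mathcal E_c$ descends to this quotient. Choose an $\mathcal E_c$-orthonormal basis $(e_i)$ that diagonalizes $\mathcal E_h$, with eigenvalues $\alpha_1\le\alpha_2\le\cdots$. By the min–max principle, $\alpha_K\le\ell$.

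Let $b_i$ be the sum of the squared $e_i$-coefficients of the $K$ coordinates of $\mathbf\Psi^y$. By (i), their Gram matrix is at most $\mathbf I_K$, so $b_i\le1$ and $\sum_ib_i\le K$. Hence
$$\sum_{i\le K}(\alpha_i-\ell)\le\sum_ib_i(\alpha_i-\ell)=\mathcal E_h(\mathbf\Psi^y)-\ell\,\mathcal E_c(\mathbf\Psi^y).$$
Also $K-\mathcal E_c(\mathbf\Psi^y)=\mathcal E_c(\mathbf\Psi^s)\le KS$. So the feasible encoder $(e_1,\dots,e_K)$ has loss at most $\mathcal E_h(\mathbf\Psi^y)+\ell KS$. Comparing with equation 8 proves the claim. □

### Theorem 2: Chaos fills the contingent state

(i) Assume (C). There is $\Delta_0$, independent of $K$, such that for all $\Delta\ge\Delta_0$, all $K$, and all sufficiently small $\varepsilon$, Lemma 3(ii) applies with $\ell=Ce^{-\eta\Delta/(2d)}$. In particular, every minimizer under residual whitening is task-blind.

(ii) Assume (C+). There are $\delta_\Delta\to0$ with the following property. For any $K$, any centered law $\nu$ on $\mathbb R^K$ with second moment $m<\infty$, and all $\varepsilon$ small enough depending on $(\Delta,\nu)$, some task-blind encoder satisfies
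$$\mathcal E_h(\mathbf\Psi)+W_2^2(\operatorname{law}(\mathbf\Psi^\Delta),\nu)\le\delta_\Delta\,m .$$

*Proof.* Take $Q$ from Lemma 2 and set $J'=Q(y_1)$. We use $\mathbf\Psi=Z_{J'}$ with i.i.d. codewords $Z_j$.

For $F\in\{h,c\}$, let $\Gamma_F$ be the expected conditional covariance, given $F$, of the indicator vector of $J'$. Let $P_F$ be the least error probability for guessing $J'$ from $F$. Then
$$P_F\le\operatorname{tr}\Gamma_F=1-\mathbb E\sum_j\Pr(J'=j\mid F)^2\le2P_F ,$$
and $P_h\le C/M$ by Lemma 2(i).

An ergodic measure of positive entropy has no atoms. So for fixed $M$, we have $p_*:=\max_j\Pr(J'=j)\to0$ as $\varepsilon\to0$. Since $\Gamma_F\preceq\operatorname{diag}(\Pr(J'=j))$, we also have $\operatorname{tr}\Gamma_F^2\le p_*$.

(i) Take $M=\lceil e^{\eta\Delta/(2d)}\rceil$. For large $\Delta$, Lemma 2(ii) gives $H(J\mid\hat c)\ge\eta\Delta/3$ on at most $e^{C\Delta}$ values. By Fano's inequality and Lemma 2(i), $P_c\ge\beta$ for some $\beta>0$ independent of $\Delta$.

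Draw $Z_j\sim\gamma_K$. The Gram matrix of the coordinates of $\mathbf\Psi$ under $\mathcal E_F$ is $\sum_{j,k}(\Gamma_F)_{jk}Z_jZ_k^\top$. Its mean is $(\operatorname{tr}\Gamma_F)\mathbf I_K$, and each entry has variance at most $2p_*$. For small $\varepsilon$, some draw makes this matrix at least $(\beta/2)\mathbf I_K$ for $F=c$ and at most $(C/M)\mathbf I_K$ for $F=h$. Let $V$ be the span of its coordinates, and take $\Delta_0$ large enough that $\ell<1-\rho^2$.

(ii) Take $M=\Delta$ and $Z_j\sim\nu$. Any guess of $J$ from $\hat c$ succeeds with probability at most $e^{-\Delta\eta/2}+\Pr(\jmath<\Delta\eta/2)$. This is $o(1)$ by Lemma 2(iii), so $P_c\to1$. Averaging over the codewords,
$$\mathbb E_Z\,\mathcal E_h(\mathbf\Psi)=m\operatorname{tr}\Gamma_h=o(1)m,\qquad \mathbb E_Z\|\mathbb E[\mathbf\Psi\mid c]\|^2=m(1-\operatorname{tr}\Gamma_c)=o(1)m .$$
The law of $\mathbf\Psi$ is a weighted empirical measure of $\nu$ with largest weight $p_*\to0$. Its expected $W_2^2$ distance to $\nu$ therefore tends to zero with $\varepsilon$. To see this, approximate $Z_j$ in $L^2$ by a finite-valued function of itself, and note that the weight of each value has variance at most $p_*$. The triangle inequality and the choice of a draw no worse than average finish the proof. □

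Population SIGReg is an average of squared differences of characteristic functions along random unit directions. It is at most a constant times $W_2^2(\cdot,\gamma_K)/K$. So part (ii) makes the infimum of $\mathcal E_h/K+\lambda\,\mathrm{SIGReg}(\mathbf\Psi^\Delta)$ tend to zero, and equation 8 forces $S\to0$ along near-minimizers.

### Theorem 3: The signal's share under conditional Gaussianity

Let $\mathcal L$ and $D$ be as in equations 2 and 3.

(i) For every distractor and signal of Section 2, all $\varepsilon,\Delta,K$, and every encoder,
$$\mathcal L\ge(1-\rho^2)D\qquad\text{and}\qquad\rho^2S\ge D-\mathcal L .$$

(ii) Assume (C+). Let $s_{t+1}=\rho s_t+\sqrt{1-\rho^2}\,\zeta_{t+1}$ be stationary, with i.i.d. $\zeta_t\sim\gamma_K$ and $\rho$ fixed. Let $\Delta\to\infty$ with $\Delta/K$ bounded and $0<\varepsilon\le\varepsilon_\Delta$. Then
$$\inf\mathcal L=(1-\rho^2)D+o(1).$$
Every sequence of encoders with $\mathcal L=\inf\mathcal L+o(1)$ has $\mathcal W=o(1)$ and
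$$S=D+o(1).$$
Along such a sequence, the linear-probe $R^2$ of $s_1$ from $\mathbf\Psi$, averaged over coordinates, is at most $D+o(1)$.

*Proof.* Write $e=\mathcal E_h(\mathbf\Psi^y)/K$ and $w=\mathcal W(\mathbf\Psi)$.

*Step 1 (lower bound).* Couple $\mathbf\Psi^\Delta$ optimally with $\gamma_K$ in each context, using only $(c,\mathbf\Psi)$ and independent randomness. This gives $G\sim\gamma_K$, independent of $c$, with $\|G-\mathbf\Psi^\Delta\|^2=Kw^2$.

Let $r'=y_{-\Delta+1:0}$. It is independent of $G$ given $(\theta,c)$, so
$$I(G;c,r')=I(G;r'\mid c)\le I(\theta;r'\mid c)=\Delta\iota_\varepsilon\le\Delta\eta .$$
The estimate $\hat G=\mathbb E[\mathbf\Psi^y\mid h]-\mathbb E[\mathbf\Psi\mid c]$ is a function of $(c,r')$, and $\|\mathbf\Psi^\Delta-\hat G\|^2=K(e+S)$. Shannon's bound and the triangle inequality give $\sqrt{e+S}+w\ge\sqrt D$. Since $D\le1$,
$$e+S+2w\ge D. \tag{9}$$
By equation 8, $\mathcal L\ge e+(1-\rho^2)S+\lambda w$. With equation 9 this gives $\mathcal L\ge D-\rho^2S$. It also gives
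$$\mathcal L-(1-\rho^2)D\ \ge\ (1-\rho^2)(e+S+2w-D)+\rho^2e+(\lambda-2)w, \tag{10}$$
where all three terms on the right are nonnegative. This proves (i).

*Step 2 (a matching encoder).* Take $Q$ from Lemma 2 with $M=\Delta$. Draw independent $Z_j\sim\mathcal N(0,(1-D)\mathbf I_K)$, and set
$$\mathbf\Psi=Z_{Q(y_1)}+\sqrt D\,s_1 .$$
Predict it by the codeword of the cell guessed from $y_0$, plus $\sqrt D\rho s_0$. This gives
$$\mathbb E_Z\,\mathcal E_h(\mathbf\Psi)/K\le(1-\rho^2)D+C/\Delta .$$

It remains to bound $\mathcal W$. Expectations in the rest of this step include the codewords. Write $s_1=\rho^{\Delta+1}s_{-\Delta}+\sqrt{1-\rho^{2\Delta+2}}\,\zeta$, where $\zeta\sim\gamma_K$ is independent of the context and the distractor. Put $Y=Z_J+\sqrt D\,\zeta$. By Lemma 2(i), $\mathbb E|\mathbf\Psi-Y|^2=o(K)$.

Let $f(z,\cdot)$ be the density of $\mathcal N(z,D\mathbf I_K)$ with respect to $\gamma_K$, and let $p_j=\Pr(J=j\mid\hat c)$. Given $\hat c$ and the codewords, $Y$ has density $\sum_jp_jf(Z_j,\cdot)$. For each fixed $v$ we have $\mathbb Ef(Z_j,v)=1$. Jensen's inequality over the codewords other than $Z_J$ therefore gives
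$$\mathbb E\,\mathrm{KL}\big(\operatorname{law}(Y\mid\hat c,Z)\,\|\,\gamma_K\big)=\mathbb E\log\sum_jp_jf(Z_j,Y)\le\mathbb E\log\big(1+p_Jf(Z_J,Y)\big).$$
Since $\frac K2\log\frac1D=\Delta\eta$,
$$\log\big(p_Jf(Z_J,Y)\big)=\Delta\eta-\jmath+\tfrac12\big(|Y|^2-|\zeta|^2\big).$$
Both $Y$ and $\zeta$ have unconditional law $\gamma_K$. Using $\log(1+e^t)\le\log2+|t|$ and Lemma 2(iii), the expected divergence is at most
$$\log2+\mathbb E|\jmath-\Delta\eta|+\sqrt{2K}=o(K).$$

Talagrand's inequality bounds the expected $W_2^2$ by $o(K)$. This bound survives dropping $q$ from the conditioning, by convexity. It survives replacing $Y$ by $\mathbf\Psi$, by the triangle inequality. Subtracting the conditional mean can only reduce the distance to $\gamma_K$. Thus $\mathbb E_Z\mathcal W^2=o(1)$, and some draw has $\mathcal L\le(1-\rho^2)D+o(1)$.

*Step 3 (all near-optima).* Along any near-optimal sequence, the left side of equation 10 tends to zero. So each term on the right does too, giving $e\to0$, $w\to0$ and $S-D\to0$.

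*Step 4 (probes).* Let $u_k$ be the principal directions of $\operatorname{Cov}(\mathbf\Psi)$ with variances $v_k>0$. The sum of the $K$ probe scores is $\sum_k|\operatorname{Cov}(u_k\cdot\mathbf\Psi,s_1)|^2/v_k$. By Bessel's inequality, the $k$-th term is at most $\min(1,\|u_k\cdot\mathbf\Psi^s\|^2/v_k)$.

Fix $\delta\in(0,1)$. If $v_k<(1-\delta)^2$, then $\|u_k\cdot\mathbf\Psi^\Delta\|<1-\delta$, so $\|u_k\cdot(G-\mathbf\Psi^\Delta)\|>\delta$. There are at most $Kw^2/\delta^2$ such $k$. The mean score is therefore at most $S/(1-\delta)^2+w^2/\delta^2$. Pass to the limit along the sequence and then let $\delta\to0$. □

### Proposition 1: The cat map

Let $g(\theta)=A\theta$ on $\mathbb R^2/\mathbb Z^2$, with $A=\begin{pmatrix}2&1\\1&1\end{pmatrix}$, uniform $\mu$, and noise added modulo 1. Lemma 3 and Theorem 3(i) hold in this model. For $K=192$ and $\Delta=5$, there is a $K$-dimensional space $V$ of trigonometric polynomials on which $\mathcal E_c$ is positive definite and
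$$\mathcal E_h\le\ell\,\mathcal E_c,\qquad \ell=6.5\cdot10^4\,\varepsilon^2+3.3\cdot10^{-4}.$$
In particular, every minimizer under residual whitening is task-blind when $0<\varepsilon\le10^{-3}$ and $\rho\le0.96$.

*Proof.* Lemma 3 does not depend on the noise model. Theorem 3(i) needs only i.i.d. noise and $\iota_\varepsilon\le\eta$, and reduction modulo 1 cannot increase the information rate.

Let $e_m=\exp(2\pi i\,m\cdot y_1)$. Let $V$ be spanned by the real and imaginary parts of $e_m$ for $m\in\{1,\dots,12\}\times\{1,\dots,8\}$. The translations $y_t\mapsto y_t+A^tv$ preserve the law of the process and the σ-fields of $h$ and $c$. They act on distinct $e_m$ by distinct characters, so the Hermitian forms $\mathcal E_h$ and $\mathcal E_c$ are both diagonal in the $e_m$.

Put $a=4\pi^2\varepsilon^2$ and $N_m=|m|^2+|Am|^2$. The correlation of $e_m$ with $\exp(2\pi i\,m\cdot Ay_0)$ is $e^{-aN_m/2}$. Hence $\mathcal E_h(e_m)\le aN_m$.

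Let $u$ be the positive unit eigenvector of $A$, with eigenvalue $\varphi=(3+\sqrt5)/2$, and put $b=\sqrt{1-\varphi^{-2}}$. Split the context noise $(\xi_{-\Delta-j})_{j\ge0}$ into its standard Gaussian component $Z$ along the unit vector $(b\varphi^{-j}u)_{j\ge0}$ and an independent remainder $\xi^\perp$.

The distractor's context is a function of $\xi^\perp$ and $\theta'=\theta_{-\Delta}+\varepsilon bZu$. Because $\mu$ is uniform, $Z$ is independent of $(\theta',\xi^\perp)$. Since $\theta_1=A^{\Delta+1}\theta'-\varepsilon b\varphi^{\Delta+1}Zu$, averaging over $Z$ gives
$$\mathcal E_c(e_m)\ge1-e^{-x_m}\ge\frac{x_m}{1+x_m},\qquad x_m=a(\varphi^2-1)\varphi^{2\Delta}(m\cdot u)^2 .$$
So $\mathcal E_h(e_m)/\mathcal E_c(e_m)\le aN_m+aN_m/x_m$.

For our frequencies, $N_m\le1632$, $N_m\le7.86|m|^2$ and $(m\cdot u)^2\ge0.276|m|^2$. Also $(\varphi^2-1)\varphi^{10}>88000$. These bounds give the stated $\ell$. For $\varepsilon\le10^{-3}$ we have $\ell<0.066<1-0.96^2$, so Lemma 3(ii) applies. □
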